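# Exponential and nearly tight lower bounds for path–following algorithms for LCP with prescribed targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower complexity bounds are established for feasible target–following algorithms for the monotone linear complementarity problem. The targets may be designed with full knowledge of the matrix $M$, but not of the vector $q$, and their components may have arbitrarily different sizes. First, there is an $n\times n$ matrix such that, for every continuous curve of positive targets leading from the vector of ones to zero, some $q$ forces every feasible path that follows the curve within a fixed factor to cross one hyperplane $2^{\Omega(n)}$ times. Second, suppose that each target is chosen freely, up to scale and a fixed factor, from a list of $2^B$ vectors. Assume that $\varepsilon\le 1/n$, that $B\log(n\log(1/\varepsilon))$ is at most a small multiple of $n$, and that the gap never exceeds $1/\varepsilon$. Then, in the worst case, $\sqrt{n/B}\,\log(1/\varepsilon)$ steps are needed to pass from the central point with parameter $1$ to gap $\varepsilon$, up to a factor polylogarithmic in $n$ and $\log(1/\varepsilon)$. For a suitable list, sequences of this length always exist, up to a factor of the same kind. All of the hard instances are linear programs.

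**Key words.** linear complementarity – lower bounds – target following – interior point method

## 1. Introduction

The subject of this paper is the *monotone linear complementarity problem*:

**LCP$(M,q)$:** Given a positive semi–definite $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, find $(x,y)$ with

$$y=Mx+q,\qquad x\ge 0,\qquad y\ge 0, \tag{1}$$

and $x^Ty=0$. A pair satisfying (1) is *feasible*, and $x^Ty$ is its *gap*. The problem is *strictly feasible* if (1) has a solution with $x,y>0$.

We ask whether anything is gained by following something other than the central path. Xu and Burke [19] changed the right hand side of the usual Newton equations by means of the Chen–Harker–Kanzow smoothing functions. From a feasible start they obtained the usual bound of $O(\sqrt nL)$ iterations. They closed by placing their algorithm, with $\sigma=2$, in Mizuno's framework [14,15], where the direction solves

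$$M\Delta x-\Delta y=0,\qquad Y^k\Delta x+X^k\Delta y=v^k-\sigma X^ky^k \tag{2}$$

for a sequence of *targets* $v^k$ (see also [8]). They suggested this framework as a basis for comparing interior point methods. A square–root bound has since been obtained for a non–interior smoothing method as well [6].

The framework leaves a great deal of freedom. If $(x^*,y^*)$ is a solution, the target $Y^0x^*+X^0y^*$ with $\sigma=2$ leads to it in one step. So every solvable instance has good targets, and the question is whether they can be prescribed. We allow them to be prescribed after $M$ is known but before $q$ is known, and prove the following.

* No prescribed curve of targets leading from the vector of ones to zero gives a strongly polynomial method. On one matrix, every such curve requires, for some $q$, a number of feasible line segments or polynomial arcs of bounded degree that is exponential in $n$ (Theorem 1).
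* Let each target be chosen from a prescribed list of $2^B$ vectors, up to scale and a fixed factor, by any rule at all. Then about $\sqrt{n/B}\log(1/\varepsilon)$ steps are needed to reach gap $\varepsilon$ in the worst case (Theorem 2). For a suitable list, sequences of about this length exist (Theorem 3). Here "about" hides logarithmic factors, and the assumptions on $\varepsilon$, $B$ and the gaps are those in the abstract.
* Consequently, when $\log^2(n\log(1/\varepsilon))$ is at most a small multiple of $n$, no prescribed curve followed by straight steps within a fixed factor improves on $\sqrt n\log(1/\varepsilon)$ by more than a logarithmic factor (Corollary 1).

For short steps in the primal–dual metric, the central path is known to be nearly optimal [17]. For long steps, the earlier lower bounds concern the central path of a barrier function. Deza, Nematollahi and Terlaky [7] force it to make $\sqrt n$ turns, up to logarithms. Mut and Terlaky [16] show that the classical bound is nearly tight for the Mizuno–Todd–Ye algorithm.

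The closest work is that of Allamigeon, Benchimol, Gaubert and Joswig [1]. They prove that exponentially many segments may be needed to traverse a wide neighborhood of the central path. Allamigeon, Gaubert and Vandame [3] extend this to self–concordant barriers; see [2] for the number of segments as a measure of complexity. These arguments accommodate weights whose ratios $v_i/v_j$ are bounded in advance, since the data can be taken large in comparison with the bound. In our setting the ratios are unrestricted and are chosen after the matrix.

Our construction uses three known ideas. The first is the polyhedral approximation of a quadratic constraint by repeated folding, due to Ben–Tal and Nemirovski [4]. We use hyperbolic rotations in place of their circular ones, which gives doubly exponential coefficients like those in [1]. The second is the repetition of a constraint, as in [7]. The third is the use of almost Euclidean subspaces [10] to tolerate gross errors in a few coordinates, as in real error correction [5].

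Section 2 defines the class of algorithms. Section 3 constructs the instances, and Section 4 proves the bounds. Section 5 discusses their limits.

We write $e$ for the vector of ones and $X,Y$ for the diagonal matrices formed from $x,y$. The Euclidean norm is $\|\cdot\|$. For an index set $S$, $w_S$ is the restriction of $w$ to $S$, and $w(S):=\sum_{i\in S}w_i$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line. Given $n\ge3$ and $0<\varepsilon\le 1/n$, we put

$$T:=\log(1/\varepsilon),\qquad \lambda:=\log(nT).$$

## 2. The targets

The value $\sigma=2$ that appears in [19] has a special role. Let $(x,y)$ and $(x^+,y^+)$ be any two feasible pairs, and define the *target of the step* between them to be

$$v:=Yx^++Xy^+. \tag{3}$$

Then $(\Delta x,\Delta y)=(x^+-x,\,y^+-y)$ solves (2) with this $v$ and $\sigma=2$. Thus every feasible step is a full step of this form, however it was computed. Moreover, on the segment $(x(\tau),y(\tau))=(x,y)+\tau(\Delta x,\Delta y)$, $0\le\tau\le1$, we have

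$$X(\tau)y(\tau)=(1-\tau)^2Xy+\tau(1-\tau)\,v+\tau^2X^+y^+ . \tag{4}$$

So the product vectors along a step are non–negative combinations of three vectors.

**Definition 1.** Let $\mathcal W\subset\mathbb R^n_+$ be a finite set, called a *list*, and let $K\ge1$. Let $\mathcal C(\mathcal W,K)$ be the set of all $v$ such that $w\le v\le Kw$ for some non–negative combination $w$ of at most three members of $\mathcal W$. A step is *$(\mathcal W,K)$–admissible* if at least one of the following holds:

**(T)** its target lies in $\mathcal C(\mathcal W,K)$;

**(S)** $X(\tau)y(\tau)\in\mathcal C(\mathcal W,K)$ for all $\tau\in[0,1]$.

An *$\varepsilon$–run* with $N$ steps is a sequence of feasible pairs $(x^k,y^k)$, $0\le k\le N$, with

$$X^0y^0\ge e,\qquad (x^k)^Ty^k\le 1/\varepsilon\ \text{ for all }k,\qquad (x^N)^Ty^N\le\varepsilon . \tag{5}$$

It is admissible if all of its steps are.

The set $\mathcal C(\mathcal W,K)$ is a finite union of polyhedral cones. Hence it is closed, and so are its coordinate projections.

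*Remark 1.* Condition (T) imposes no neighborhood on the iterates. A step of length $\gamma$ along the direction (2) has target $(2-\gamma\sigma)X^ky^k+\gamma v^k$. It satisfies (T) if $\gamma\sigma\le2$ and each of $X^ky^k$ and $v^k$ lies between $w$ and $Kw$ for some multiple $w$ of a member of $\mathcal W$.

*Remark 2.* The targets of the feasible algorithm in [19] are given by equation (41) of that paper. With the neighborhood radius $0.09$ suggested there, [19, Lemma 1] gives $1.9\mu^ke\le v^k\le2.1\mu^ke$. So (T) holds with $\mathcal W=\{e\}$ and $K=2$.

*Remark 3.* Condition (S) is the hypothesis used in [1,2]. For example, a segment in the wide neighborhood $\{Xy\ge\beta(x^Ty/n)e\}$ satisfies (S) with $\mathcal W=\{e\}$ and $K=n/\beta$.

## 3. The linear programs

We begin with a polytope that approximates the parabola $s\ge a^2$ in relative terms over a very large range. Fix integers $J_1\ge2$ and $J_2\ge3$, and put

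$$J:=J_1+J_2+1,\qquad d:=2J+3,\qquad \Lambda:=2^{2^{J_1}},\qquad \eta:=3\cdot2^{-J_2}\le\tfrac12 .$$

Let $r_1,\dots,r_J$ be the numbers

$$2^{2^{J_1}},\ 2^{2^{J_1-1}},\ \dots,\ 4,\ 2,\ 1+2^{-1},\ \dots,\ 1+2^{-J_2}.$$

Then $r_1=\Lambda$, $r_j\le r_{j+1}^2$, and $r_J^2\le1+\eta$. In the variables $(a,s,u_1,\dots,u_J)$, define affine functions by $p_0:=\Lambda$, $u_0:=s/\Lambda$, and

$$\alpha_j:=p_{j-1}/r_j,\qquad \beta_j:=r_ju_{j-1},\qquad p_j:=\alpha_j+\beta_j-u_j\qquad(1\le j\le J).$$

Let $Q$ be the set defined by the $d$ inequalities

$$u_j\le\alpha_j,\quad u_j\le\beta_j\quad(1\le j\le J),\qquad -u_J\le a\le u_J,\qquad s\le\Lambda^2. \tag{6}$$

**Lemma 1.** *(i) $Q$ is bounded and has a point with $a=0$ at which all the inequalities (6) are strict.*

*(ii) On $Q$ we have $a^2\le p_Ju_J\le\dots\le p_1u_1\le p_0u_0=s$.*

*(iii) If $|a|\le\Lambda/2$, then $Q$ has a point with this value of $a$ and with $s=(1+\eta)a^2+\Lambda^{-2}$.*

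*Proof.* (i) The inequalities $u_J\ge|a|$, $u_j\le r_ju_{j-1}$ and $u_0\le\Lambda$ bound all the variables. For a strict point, take $a=0$, $s=1$ and $u_j=\frac12\min\{\alpha_j,\beta_j\}$.

(ii) Since $\alpha_j\beta_j=p_{j-1}u_{j-1}$, we have

$$p_{j-1}u_{j-1}-p_ju_j=(\alpha_j-u_j)(\beta_j-u_j)\ge0 .$$

Also $p_J\ge u_J\ge|a|$.

(iii) The given $s$ lies in $[\Lambda^{-2},\Lambda^2]$, so $p_0/u_0\in[1,r_1^4]$. Choose $u_j=\min\{\alpha_j,\beta_j\}$, so that $p_j=\max\{\alpha_j,\beta_j\}$ and $p_ju_j=s$. If $p_{j-1}/u_{j-1}\in[1,r_j^4]$, then $\alpha_j/\beta_j\in[r_j^{-2},r_j^2]$, and hence $p_j/u_j\in[1,r_j^2]$. As $r_j^2\le r_{j+1}^4$, this holds for all $j$ by induction. Therefore $u_J^2\ge s/r_J^2\ge a^2$. □

We now couple $G\ge1$ copies of $Q$. Let $E$ be a subspace of $\mathbb R^{G+1}$, with coordinates numbered $0,\dots,G$, that contains a vector with $a_0>0$. The variable $z$ consists of $a\in E$ together with $s_g\in\mathbb R$ and $u^g\in\mathbb R^J$ for $1\le g\le G$.

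Let $m\ge2$, and let $\mathcal I$ be an index set divided into blocks $I_{g,j}$ of size $d$, where $1\le g\le G$ and $1\le j\le m$. As $i$ runs through $I_{g,j}$, let $\ell_i(z)$ run through the slacks of the inequalities (6) at $(a_g,s_g,u^g)$.

A *selection* is a map $\pi:\{1,\dots,G\}\to\{1,\dots,m\}$. Given $\pi$, write $I_g:=I_{g,\pi(g)}$, and let $D$ be the union of the blocks that are not selected. Put $f_i:=\ell_i$ for $i\notin D$ and $f_i:=a_0$ for $i\in D$, and consider

$$\mathrm{LP}_\pi:\qquad \text{minimize }\ \tfrac12\sum_{g=1}^Gs_g\quad\text{subject to}\quad x_i:=f_i(z)\ge0\quad(i\in\mathcal I).$$

The selected blocks describe the copies of $Q$, and every other row repeats the constraint $a_0\ge0$. By Lemma 1(i), the feasible set is bounded and has a point $z^\circ$ with $f_i(z^\circ)>0$ for all $i$. A vector $y\ge0$ is dual feasible if $\sum_iy_if_i(z)-\frac12\sum_gs_g$ does not depend on $z$. A feasible pair consists of a primal slack vector $x\ge0$ and a dual feasible $y$.

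**Lemma 2.** *Suppose that $\Lambda^4>16G$. There is a linear map $y\mapsto b\in\mathbb R^{G+1}$ with the following properties. If $y$ is dual feasible and $z$ is primal feasible with slack $x$, then $b\in E^\perp$ and*

$$\sum_{i\in D}x_iy_i=-a_0b_0 . \tag{7}$$

*If, in addition, $y$ belongs to some feasible pair with gap at most $\Lambda^2/32$, then for every such $z$,*

$$2\sum_{i\in I_g}x_iy_i\ge(a_g-b_g)^2-\eta b_g^2-\Lambda^{-2}\qquad(1\le g\le G), \tag{8}$$

$$2x^Ty\ge\sum_{g=1}^G\big(s_g+\tfrac12b_g^2\big)-G\Lambda^{-2}. \tag{9}$$

*Remark 4.* In (8), $x$ and $y$ may come from different iterates. This is what allows us to estimate the target (3).

*Proof.* Put $b_0:=-y(D)$, which gives (7). Regard $\sum_{i\in I_g}y_i\ell_i$ as an affine function of $(a_g,s_g,u^g)\in\mathbb R^{J+2}$, and let $-b_g$ be its coefficient of $a_g$. The variables $s_g$ and $u^g$ occur in no other row. So dual feasibility gives

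$$\sum_{i\in I_g}y_i\ell_i=\tfrac12s_g-b_ga_g+\varphi_g \tag{10}$$

for a constant $\varphi_g$. It also gives $b^Ta=0$ for all $a\in E$. Hence $b\in E^\perp$ and $2x^Ty=\sum_g(s_g+2\varphi_g)$.

The function (10) is non–negative on $Q$. By Lemma 1(iii),

$$2\varphi_g\ge2b_g\xi-(1+\eta)\xi^2-\Lambda^{-2}\qquad\text{for }|\xi|\le\Lambda/2 .$$

Taking $\xi=0$ shows that $2\varphi_g\ge-\Lambda^{-2}$ for all $g$. If $|b_g|>\Lambda/2$ for some $g$, then $\xi=\pm\Lambda/2$ gives $2\varphi_g\ge\Lambda^2/8-\Lambda^{-2}$. Since all $s_g\ge0$, every feasible pair containing $y$ would then satisfy $2x^Ty\ge\Lambda^2/8-G\Lambda^{-2}>\Lambda^2/16$, contrary to the hypothesis.

We may therefore take $\xi=b_g$ and obtain $2\varphi_g\ge(1-\eta)b_g^2-\Lambda^{-2}$. This gives (9). Together with (10) and $s_g\ge a_g^2$, it also gives (8). □

The matrix of $\mathrm{LP}_\pi$ reveals $\pi$, so we move the selection into the right hand side. Let $\bar f_i:=a_0$ for $i\notin D$ and $\bar f_i:=\ell_i$ for $i\in D$. For $n\ge5Gmd$ and $0<\zeta\le1$, let $\mathrm{LP}_{\pi,\zeta}$ have the same objective as $\mathrm{LP}_\pi$, the variables $z$ and $x_i$ $(i\in\mathcal I)$, and the constraints

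$$x_i\ge0,\qquad |x_i-f_i(z)|\le\zeta,\qquad |x_i-\bar f_i(z)|\le1/\zeta\qquad(i\in\mathcal I). \tag{11}$$

These are $5Gmd$ linear inequalities. We add copies of $1\ge0$ to bring their number to $n$, and identify $\mathcal I$ with the set of rows $x_i\ge0$.

**Lemma 3.** *There is a skew–symmetric $M\in\mathbb R^{n\times n}$, independent of $\pi$ and $\zeta$, such that the optimality conditions of $\mathrm{LP}_{\pi,\zeta}$ take the form LCP$(M,q(\pi,\zeta))$ after $x_i$ and $y_i$ are interchanged on a fixed set of indices. This problem is strictly feasible for all small $\zeta$.*

*Moreover, fix $\pi$, let $\zeta\to0$ along a sequence, and take feasible pairs of $\mathrm{LP}_{\pi,\zeta}$ with bounded gaps. Then, along a subsequence, $z$ converges and $(x_{\mathcal I},y_{\mathcal I})$ converges to a corresponding feasible pair of $\mathrm{LP}_\pi$.*

*Remark 5.* The interchange alters neither products nor targets. We therefore continue to write $x$ for the slacks and $y$ for the multipliers.

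*Proof.* We have $\{f_i,\bar f_i\}=\{\ell_i,a_0\}$. If the rows containing $\ell_i$ are always listed before those containing $a_0$, the constraint matrix $A$ is independent of $\pi$ and $\zeta$.

Feasible points satisfy $f_i(z)\ge-1$ for all $i$. Since $\mathrm{LP}_\pi$ has a bounded non–empty feasible set, $z$ and $x_{\mathcal I}$ are bounded uniformly in $\zeta$. For small $\zeta$, the point $z=z^\circ$, $x_i=f_i(z^\circ)$ satisfies all the constraints strictly. Boundedness implies that $A$ has full column rank and that the dual is strictly feasible.

Split the rows of $A$ into a non–singular part $A_1$ and the rest $A_2$, and set $H:=A_2A_1^{-1}$. The linear equations of the primal and dual programs become $x_2=Hx_1+\text{const}$ and $y_1=-H^Ty_2+\text{const}$. This is (1) with $M=\begin{bmatrix}0&-H^T\\H&0\end{bmatrix}$.

For the last assertion, let $\omega_i$ and $\bar\omega_i$ be the differences of the multipliers for the second and third constraints in (11). Dual feasibility says that

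$$\sum_{i\in\mathcal I}\big[y_ix_i+\omega_i(f_i(z)-x_i)+\bar\omega_i(\bar f_i(z)-x_i)\big]-\tfrac12\sum_gs_g$$

is constant as a function of $(z,x_{\mathcal I})$. Thus $\omega_i=y_i-\bar\omega_i$, and

$$\sum_{i\in\mathcal I}y_if_i+\sum_{i\in\mathcal I}\bar\omega_i(\bar f_i-f_i)-\tfrac12\sum_gs_g \tag{12}$$

is constant in $z$. The slacks of the third constraints in (11) tend to infinity while the gaps are bounded, so $\bar\omega\to0$.

Now compare the values of (12) at $z^\circ$ and at the given primal point, where $f_i(z)\le x_i+\zeta$. This shows that $\sum_{i\in\mathcal I}y_i(f_i(z^\circ)-\zeta)$ is bounded above, so $y_{\mathcal I}$ is bounded. Pass to a convergent subsequence. In the limit $x_i=f_i(z)\ge0$, and (12) becomes dual feasibility for $\mathrm{LP}_\pi$. □

## 4. The complexity bounds

We first consider a single prescribed curve $v(t)$. Its neighborhoods with tolerance $K$ are the sets

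$$\mathcal N(t):=\{(x,y)\text{ feasible}:\ v(t)\le Xy\le Kv(t)\}.$$

For a strictly feasible monotone problem and $v(t)>0$, these sets are non–empty [11].

**Theorem 1.** *For each $n\ge225$ there is a rational skew–symmetric $M\in\mathbb R^{n\times n}$ with the following property. Let $K\ge1$, and let $v:[0,\infty)\to\mathbb R^n_{++}$ be continuous with $v(0)\ge e$ and $v(t)\to0$. Then there are a rational $q$ for which LCP$(M,q)$ is strictly feasible, an affine function $\phi(x,y)$, and times*

$$t_1<t_1'<\dots<t_N<t_N',\qquad N\ge\Big\lfloor\frac{c\,2^{n/30}}{n+\log K}\Big\rfloor,$$

*such that $\phi<0$ on every $\mathcal N(t_i)$ and $\phi>0$ on every $\mathcal N(t_i')$.*

*Remark 6.* Suppose that a path made of polynomial arcs visits these sets in order. An arc of degree $p\ge1$ accounts for at most $p+1\le2p$ of the $2N$ visits, so the degrees sum to at least $N$. Hence no method that follows a prescribed curve by such arcs is strongly polynomial, even with $K=2^{\mathrm{poly}(n)}$.

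*Proof.* Take $G=1$, $m=3$, $E=\mathrm{span}\{(1,1)\}$, $J_2=3$ and $J_1=\lfloor(n-165)/30\rfloor$. Then $5Gmd\le n$. Let $M$ be given by Lemma 3. In this proof all logarithms are to base 2.

Put $L_j:=2\log r_j=2^{J_1+2-j}$ for $1\le j\le J_1+1$, and put $\Theta:=3\log(12K)+2J$. If $L_3\le\Theta$, the asserted bound is zero for a suitable $c$. Otherwise let $l\ge3$ be the largest index with $L_l>\Theta$. Since $L_{J_1+1}=2<\Theta$, we have $L_l\le2\Theta$, and so

$$2^l\ge2^{J_1+1}/\Theta . \tag{13}$$

Define 1–Lipschitz functions on $\mathbb R$ by $F_1(h):=h$ and $F_{j+1}(h):=|F_j(h)|-L_{j+1}$. We claim that

$$F_l(2kL_l)=(-1)^kL_l\qquad(0\le k\le2^{l-2}). \tag{14}$$

Indeed, $F_2(0)=-L_2$ and $F_2(2L_2)=L_2$. Suppose that $F_j$ alternates between $\pm L_j$ at the multiples of $2L_j$ in $[0,L_1]$. Being 1–Lipschitz, it vanishes midway between them. So $F_{j+1}$ equals $L_{j+1}$ at the even multiples of $2L_{j+1}$ and $-L_{j+1}$ at the odd ones. This proves (14).

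For $1\le k\le2^{l-2}$, let $\nu_k:=2^{-2kL_l}$, so that $\Lambda^{-2}\le\nu_k\le1/K$. Let $\tau_k$ be the first time at which $\sum_{i\in\mathcal I}v_i(t)=\nu_k$. These times increase with $k$.

Call a selection *good for $k$* if the selected block carries at most half of this sum at time $\tau_k$. At most one of the three selections fails to be good for a given $k$. So each of the $2^{l-3}$ pairs $(2i-1,2i)$ has a selection that is good for both of its members. Fix a selection $\pi$ that does this for at least a third of the pairs.

Let $\pi$ be good for $k$. Consider a feasible pair of $\mathrm{LP}_\pi$ with $v_i(\tau_k)\le x_iy_i\le Kv_i(\tau_k)$ for $i\in\mathcal I$. Its gap is at most $K\nu_k\le1$, so Lemma 2 applies. Write $a=a_0=a_1\ge0$, $b=b_1=-b_0$ and $s=s_1$. By (7), $ab\ge\nu_k/2$. By (9), $s+b^2/2\le3K\nu_k$. Therefore

$$\frac{\nu_k}{24K}\le a^2\le s\le3K\nu_k . \tag{15}$$

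In particular $a>0$, so all $u_j,p_j,\alpha_j,\beta_j$ are positive. Put $h_j:=\log(\alpha_j/\beta_j)$. Then $h_1=\log(1/s)$, and for $j<l$,

$$h_{j+1}=\log\frac{p_j}{u_j}-L_{j+1}=|h_j|-L_{j+1}+2\log\frac{p_j}{\max\{\alpha_j,\beta_j\}}+\log\frac{p_{j-1}u_{j-1}}{p_ju_j}.$$

The third term on the right lies in $[0,2]$. By Lemma 1(ii) and (15), the fourth terms are non–negative and sum to at most $\log(s/a^2)\le\log(72K^2)$. Also $|h_1-2kL_l|\le\log(24K)$. It follows from (14) that

$$|h_l-(-1)^kL_l|\le\log(24K)+\log(72K^2)+2J=\Theta<L_l .$$

Thus $\phi:=\alpha_l-\beta_l$ satisfies $(-1)^k\phi>0$.

In $\mathrm{LP}_{\pi,\zeta}$, the variable $z$, and hence $\phi$, is an affine function of the slacks. For all small $\zeta$, the inequality $(-1)^k\phi>0$ holds on $\mathcal N(\tau_k)$ whenever $\pi$ is good for $k$. Otherwise, since there are finitely many $k$ and the gap is bounded on each $\mathcal N(\tau_k)$, Lemma 3 would give a limit contradicting the preceding paragraphs. Take $q=q(\pi,\zeta)$ for a small rational $\zeta$. The good pairs supply the required times, and (13) bounds their number from below. □

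Next we let the algorithm choose its targets from a list. One copy of $Q$ no longer suffices, because a target may put a large weight on it. We use many copies and couple them through a subspace furnished by the following result.

**Kashin's theorem** [10,18]. *There is an absolute constant $c_0\in(0,1]$ such that, for every even $p$, the space $\mathbb R^p$ has a subspace $E$ with $\|u\|_1\ge c_0\sqrt p\,\|u\|$ for all $u\in E\cup E^\perp$.*

Put $\delta:=c_0^2/4$ and $\kappa:=c_0/2$. If $S$ omits at most $\delta p$ coordinates, then $\|u\|_1\le\sqrt{\delta p}\,\|u\|+\sqrt p\,\|u_S\|$. Hence

$$\|u_S\|\ge\kappa\|u\|\qquad\text{for all }u\in E\cup E^\perp. \tag{16}$$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge3$, $B\ge1$ and $0<\varepsilon\le1/n$ satisfy $B\lambda\le cn$. Then there is a skew–symmetric $M\in\mathbb R^{n\times n}$ such that, for every list $\mathcal W$ of at most $2^B$ vectors and every $K\ge1$, there is a $q$ for which LCP$(M,q)$ is strictly feasible and every $(\mathcal W,K)$–admissible $\varepsilon$–run has*

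$$N\ \ge\ \frac{c\,T}{\log\big(1+\sqrt{KB\lambda/n}\,\big)}\ \ge\ c\sqrt{\frac n{KB\lambda}}\ \log\frac1\varepsilon \tag{17}$$

*steps.*

*Remark 7.* The list is fixed before $q$. The choice from the list, the scale of each target, and the step itself may all depend on $q$, and even on the solution.

*Remark 8.* If $B\le cn/(2\log n)$, we may choose $\varepsilon$ so that $\lambda=cn/B$. Then (17) gives $N\ge c\exp(cn/(2B))/\log(2K)$. So lists of size $2^{o(n/\log n)}$ with $K\le2^{\mathrm{poly}(n)}$ do not give a number of steps polynomial in $n$.

*Proof.* The hypothesis forces $n\ge1/c$, so we may assume that $n$ exceeds any given absolute constant.

Let $G$ be the least odd integer with $G\ge\max\{B+1,2/\delta\}$, and let $E\subset\mathbb R^{G+1}$ be given by Kashin's theorem. By (16), the coordinate vector with index $0$ is not in $E^\perp$. So $E$ contains a vector with $a_0>0$. Let $J_1\ge2$ be least with $\Lambda\ge n/\varepsilon$, and let $J_2:=\lceil\log_2(3n)\rceil$. Then $G\le CB$, $d\le C\lambda$ and $\eta\le1/n$. Set

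$$\theta:=\frac{\delta\,2^{-12/\delta}}{72},\qquad m:=\Big\lfloor\frac n{5Gd}\Big\rfloor,\qquad \rho:=\frac{8K}{\theta m}.$$

If $c$ is small enough, then $m\ge2/\theta$. We also have

$$1/n\le\rho\le CKB\lambda/n,\qquad G\Lambda^{-2}\le\varepsilon/n. \tag{18}$$

Let $M$ be given by Lemma 3. It depends only on $n$, $B$ and $\varepsilon$.

*Choice of the selection.* Restrict all vectors to $\mathcal I$, and let $\mathcal C$ be the restriction of $\mathcal C(\mathcal W,K)$. For $w\in\mathcal W$, call the $\lceil\theta Gm\rceil$ blocks with the largest sums $w(I_{g,j})$ *heavy*, breaking ties in a fixed way. For any selection, at least $\theta Gm-G\ge\theta Gm/2$ heavy blocks lie in $D$. So a selected block that is not heavy satisfies

$$w(I_g)\le\frac{2}{\theta Gm}\,w(D). \tag{19}$$

Choose the values $\pi(g)$ independently and uniformly at random. The number of selected heavy blocks is a sum of independent indicators with mean at most $2\theta G$. By the Chernoff bound, the probability that it reaches $\delta G/12$ is at most

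$$(72\theta/\delta)^{\delta G/12}=2^{-G}.$$

Since $|\mathcal W|<2^G$, we can fix $\pi$ so that (19) fails for fewer than $\delta G/12$ indices $g$, for every $w\in\mathcal W$.

Inequality (19) is preserved by non–negative combinations. Hence, for each $\bar v\in\mathcal C$, there is a set $S\subset\{1,\dots,G\}$ with

$$|S|>G-\frac{\delta G}4\qquad\text{and}\qquad\sum_{g\in S}\bar v(I_g)\le\frac\rho4\,\bar v(D). \tag{20}$$

*Reduction to $\mathrm{LP}_\pi$.* It suffices to prove (17) for $\varepsilon$–runs of $\mathrm{LP}_\pi$ whose steps satisfy (T) or (S) with respect to $\mathcal C$. To see this, suppose that (17) failed for $q(\pi,\zeta)$ along a sequence $\zeta\to0$. Pass to a subsequence on which $N$ is constant and each step always satisfies the same one of (T) and (S). By Lemma 3 and the closedness of $\mathcal C$, a further subsequence converges to such a run of $\mathrm{LP}_\pi$ with $N$ steps.

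So consider a run of $\mathrm{LP}_\pi$. Its gaps are at most $1/\varepsilon\le\Lambda^2/32$, so Lemma 2 applies to every $y^k$. Let $a^k\in E$ and $b^k\in E^\perp$ be the vectors associated with the $k$th iterate. Define

$$P^k:=\begin{cases}(a^k,b^k),&k\text{ even},\\ (b^k,a^k),&k\text{ odd},\end{cases}\qquad R_k:=\sqrt{\|P^k\|^2+\varepsilon}.$$

We write $P_S$ for the restriction of both halves of $P$ to $S$.

*Estimate for one step.* Let $v^k$ be the target of the step from $k$ to $k+1$. We claim that there is a vector

$$\bar v\in\mathcal C\quad\text{with}\quad v^k\le\bar v\quad\text{and}\quad\bar v(D)\le2R_kR_{k+1}. \tag{21}$$

Under (T), take $\bar v=v^k$. Then (7) gives $\bar v(D)=-a_0^{k+1}b_0^k-a_0^kb_0^{k+1}\le R_kR_{k+1}$.

Under (S), take $\tau=R_k/(R_k+R_{k+1})$ and $\bar v=X(\tau)y(\tau)/(\tau(1-\tau))$. Then $v^k\le\bar v$ by (4). Since $a$ and $b$ vary affinely along the segment, (7) gives

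$$\bar v(D)=\frac{-a_0(\tau)b_0(\tau)}{\tau(1-\tau)}\le\frac{\big((1-\tau)R_k+\tau R_{k+1}\big)^2}{2\tau(1-\tau)}=2R_kR_{k+1}.$$

This proves (21).

Let $S_k$ be the set that (20) assigns to $\bar v$. Apply (8) to $(x^{k+1},y^k)$ and to $(x^k,y^{k+1})$, and sum over $g\in S_k$. Using (18), (20), (21) and $\varepsilon\le R_kR_{k+1}$, we find

$$\begin{aligned}\|(P^{k+1}-P^k)_{S_k}\|^2&\le2\sum_{g\in S_k}v^k(I_g)+\eta\,(R_k^2+R_{k+1}^2)+2G\Lambda^{-2}\\&\le\rho R_kR_{k+1}+(R_k+R_{k+1})^2/n .\end{aligned}$$

Therefore

$$\|(P^{k+1}-P^k)_{S_k}\|\le\sqrt{\rho R_kR_{k+1}}+(R_k+R_{k+1})/\sqrt n . \tag{22}$$

The sets $S_k$ and $S_k\cap S_{k+1}$ omit at most $1+\delta G/2\le\delta G$ of the coordinates $0,\dots,G$, so (16) applies to them. In particular,

$$\|P^k_{S_k}\|\ge\kappa(R_k-\sqrt\varepsilon)\ge\kappa R_k-R_{k+1},$$

and so the left side of (22) is at least $\kappa R_k-2R_{k+1}$. Since $1/\sqrt n\le\kappa/4$, the right side is at most $\kappa R_k/2+(1+\rho/\kappa)R_{k+1}$. The same argument applies with $k$ and $k+1$ exchanged. Hence

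$$\max\Big\{\frac{R_k}{R_{k+1}},\frac{R_{k+1}}{R_k}\Big\}\le\frac{6(1+\rho)}{\kappa^2}. \tag{23}$$

*Estimate for two steps.* Suppose that $\rho\le1$. By (23), the numbers $R_k,R_{k+1},R_{k+2}$ agree up to an absolute factor. One half of $P^{k+2}-P^k$ lies in $E$ and the other in $E^\perp$. So (16), (22) and $1/n\le\rho$ give

$$\kappa\|P^{k+2}-P^k\|\le\|(P^{k+2}-P^k)_{S_k\cap S_{k+1}}\|\le C\sqrt\rho\,R_{k+2}.$$

Thus

$$R_k\le(1+C\sqrt\rho)\,R_{k+2}. \tag{24}$$

*Conclusion.* Use (23) when $\rho>1$. When $\rho\le1$, use (24), together with (23) for the last step if $N$ is odd. In both cases

$$\log(R_0/R_N)\le CN\log(1+\sqrt\rho)+C .$$

By (5) and (7), $R_0^2\ge-2a_0^0b_0^0\ge2$. By (9) and $s_g\ge a_g^2$, the last iterate satisfies $\sum_{g\ge1}(a_g^2+b_g^2)\le6\varepsilon$. So (16) gives $R_N^2\le7\varepsilon/\kappa^2$, and hence $\log(R_0/R_N)\ge T/2-C$.

As $T\ge\log n$ is large, we obtain $N\ge cT/\log(1+\sqrt\rho)$. Now (17) follows from (18), since $\log(1+C\xi)\le C\log(1+\xi)$ for $C\ge1$ and $\xi\ge0$. □

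Theorem 2 also applies to a prescribed curve, although a curve contains infinitely many targets. Let $\mathcal V\subset\mathbb R^n_+$ be any set. Say that a run *traces $\mathcal V$ with tolerance $K$* if every point $(x,y)$ on its segments satisfies $v\le Xy\le Kv$ for some $v\in\mathcal V$, and every $v\in\mathcal V$ satisfies these inequalities for some such point.

**Corollary 1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge3$ and $0<\varepsilon\le1/n$ satisfy $\lambda^2\le cn$. Then there is a skew–symmetric $M\in\mathbb R^{n\times n}$ such that, for every $\mathcal V$ and every $K\ge1$, there is a $q$ for which LCP$(M,q)$ is strictly feasible and every $\varepsilon$–run tracing $\mathcal V$ with tolerance $K$ has at least*

$$\frac{c\,\sqrt n\,\log(1/\varepsilon)}{K\lambda}$$

*steps.*

*Proof.* Let $M$ be given by Theorem 2 with $B=\lceil\log_2(3\sqrt nT)\rceil\le C\lambda$. Take any $q^0=q(\pi,\zeta)$ for which the problem is strictly feasible. If no $\varepsilon$–run for $q^0$ traces $\mathcal V$ in at most $\sqrt nT$ steps, take $q=q^0$.

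Otherwise fix such a run. Let $\mathcal W$ consist of the three vectors on the right of (4) for each of its steps, so that $|\mathcal W|\le2^B$. Every $v\in\mathcal V$ satisfies $w/K\le v\le w$ for a non–negative combination $w$ of three members of $\mathcal W$. Hence, for any $q$, every run tracing $\mathcal V$ satisfies (S) with respect to $\mathcal C(\mathcal W,K^2)$. Now apply Theorem 2 with $K^2$ in place of $K$. □

The last result shows that (17) has the correct dependence on $n$, $B$, $K$ and $\varepsilon$, apart from the logarithms under the square root.

**Theorem 3.** *Let $n\ge3$, $B\ge1$, $K\ge2$ and $0<\varepsilon\le1/n$. There is a list $\mathcal W$ of at most $2^B$ vectors such that every strictly feasible monotone LCP of order $n$ has an $\varepsilon$–run with at most*

$$\left\lceil\frac{T}{\log\big(1+\sqrt{KB/(n\log_2(n+1))}\,\big)}\right\rceil$$

*steps, each of which satisfies both (T) and (S).*

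*Remark 9.* This is an existence statement. The targets below are defined from the next point on the central path, and no claim is made about the cost of finding them.

*Proof.* Put $h:=\lfloor B/\log_2(n+1)\rfloor$. Let $\mathcal W$ consist of the vectors $e+(K-1)j$, where $j$ is a non–negative integer vector with $e^Tj\le h$. Then $|\mathcal W|\le(n+1)^h\le2^B$.

Put $r:=1+\sqrt{K(h+1)/n}$. Let $(x^k,y^k)$ be the central point with $X^ky^k=r^{-2k}e$, which exists by [11]. After $\lceil T/\log r\rceil$ steps the gap is at most $n\varepsilon^2\le\varepsilon$. This number of steps is within the stated bound.

Consider a step from parameter $\mu$ to $\mu/r^2$, with target $v$. The arithmetic–geometric mean inequality gives $v\ge(2\mu/r)e$. Monotonicity gives the standard estimate $e^Tv\le n\mu(1+r^{-2})$. Hence $v=(2\mu/r)(e+f)$ with $f\ge0$ and

$$e^Tf\le\frac{n(r-1)^2}{2r}\le\frac{K(h+1)}2\le(K-1)(h+1).$$

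Let $j_i:=\lceil f_i/(K-1)\rceil-1$ if $f_i>0$, and $j_i:=0$ otherwise. Then $e^Tj<h+1$, so $w:=e+(K-1)j$ lies in $\mathcal W$. Moreover,

$$w\le e+f\le w+(K-1)e\le Kw .$$

This is (T). Since $e\in\mathcal W$, (S) follows from (4). □

## 5. Concluding remarks

Theorem 2 explains why the modified right hand side in [19] leads to the same square–root bound as the standard one. Up to a logarithmic factor, the same limit applies to every right hand side whose targets have components of comparable size, whatever rule is used for the smoothing parameter. More generally, for fixed $K$ and $T$ polynomial in $n$, a worst–case improvement by a factor $n^\gamma$, with $0<\gamma<\frac12$, requires a list of $\exp(\Omega(n^{2\gamma}/\log n))$ vectors.

The results do not apply to weights that are computed from the current slacks and range over a very large set, as in [12,13]. Nor do they conflict with the method of [9], which reaches gap $\varepsilon$ in $O(\log(n/\varepsilon))$ long steps by solving a nonlinear smoothing equation at each step. They show that the targets of such steps cannot always be confined, within a fixed factor, to a short list.

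Several restrictions remain. Our bounds concern feasible iterates, and do not cover algorithms that leave the non–negative orthant or abandon their targets for a rounding step. Theorem 1 allows curved steps, whereas Theorem 2 counts straight ones. The matrix in Theorem 1 is built from doubly exponentially large numbers, so that theorem is consistent with bounds that are polynomial in the input length. Finally, Theorems 2 and 3 differ by a factor of order at most $\sqrt{\lambda\log n}$, apart from rounding, and we have not closed this gap.
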